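# The Minimax Rate of Minibatch Random Reshuffling with Gradient Compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random Reshuffling (RR) improves the error of SGD after $K$ epochs from order $1/K$ to order $\kappa/K^2$, where $\kappa$ is the condition number. Sadiev et al. showed that this rate survives gradient compression if every sample has its own shift. We ask what an arbitrary method can achieve when it observes one averaged gradient per minibatch and the minibatches are redrawn in every epoch.

First, we prove that for large minibatches no shift-based method improves on the with-replacement rate. Next, we introduce WARM-RR, an accelerated method that adds noise to make the reshuffling noise white. On $N$ samples it has squared error $\widetilde{\mathcal O}(\sigma^2/(\mu^2NK^2))$ with any unbiased compressor, with no factor $\kappa$ and no burn-in of $\kappa$ epochs. Here $\sigma^2/d$ bounds the noise variance in every direction, and the dataset must be polynomially large. Finally, we prove a matching lower bound for all methods, even those with unlimited memory and communication. It holds until $K$ reaches about $\sqrt\kappa$ or the batch size.

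## 1 Introduction

We consider $M$ workers, each holding $nB$ samples. Here $B$ is the batch size and $n\ge2$ is the number of batches per epoch. With $N=MnB$, the problem is
$$\min_{x\in\mathbb R^d}\Big[f(x)=\frac1M\sum_{m=1}^Mf_m(x)\Big],\qquad f_m(x)=\frac1{nB}\sum_{i=1}^{nB}f_m^i(x).$$
The losses are $L$-smooth, $f$ is $\mu$-strongly convex with minimizer $x_\star$, and $\kappa=L/\mu$.

### 1.1 Noise bottleneck: from $1/K$ to $1/K^2$

With gradient variance $\sigma^2$, with-replacement SGD has squared error of order $\sigma^2/(\mu^2NK)$ after $K$ epochs. For RR the bound is $\widetilde{\mathcal O}(\kappa\sigma^2/(\mu^2NK^2))$ [2], which is better only when $K\gtrsim\kappa$. For constant stepsizes this threshold is necessary [3, 4, 5].

However, accelerated gradient descent with one step per epoch already converges linearly on a time scale of $\sqrt\kappa$ epochs. The interesting range is therefore $K\ll\sqrt\kappa$, where neither guarantee improves on SGD.

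### 1.2 Noise bottleneck: from exact to compressed messages

Workers communicate through a compressor, applied with fresh independent randomness each time.

**Assumption 1.** For all $x$, $\mathbb E\mathcal Q(x)=x$ and $\mathbb E\|\mathcal Q(x)-x\|^2\le\omega\|x\|^2$.

Sadiev et al. [1] found that compression noise cancels the benefit of RR. Their method DIANA-RR restores the benefit by learning a shift for each sample. It relies on seeing the same component again, and in their minibatch logistic regression experiments it shuffles the data only once. If the data are reshuffled, a given minibatch essentially never recurs.

### 1.3 The minibatch reshuffling protocol

We study the usual training loop.

1. In every epoch, each worker independently splits its data into $n$ batches of size $B$, uniformly at random and in random order.
2. In a *data step*, all workers simultaneously choose query points. Each receives the average gradient of its next batch at its own point.
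3. In a *communication round*, each worker sends one compressed vector to the server, whose reply is unrestricted.

A method may interleave data steps and rounds freely, and it may know the indices in all batches. After $K$ epochs it outputs a point $\hat x$. The protocol covers local steps, momentum, adaptive stepsizes, error feedback and stored tables. We ask how small $\|\hat x-x_\star\|$ can be made.

### 1.4 Contributions

⋄ **The obstacle: shifts do not survive reshuffled minibatches.** Suppose that each message depends only on the current batch gradient and on earlier messages. Then the squared error is $\Omega(\omega\sigma^2/(\mu^2NK))$ for $\omega\le K\lesssim\omega B$, up to a logarithm in the range (Theorem 1). This is the with-replacement rate.

⋄ **The method: whitening the noise.** WARM-RR has squared error $\widetilde{\mathcal O}(\sigma^2/(\mu^2NK^2))$ for every compressor (Theorem 2). Under our noise assumption, reshuffling thus beats the SGD rate after polylogarithmically many epochs. The proof uses entropy to stop errors from accumulating in an accelerated method.

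⋄ **The limit: no method does better.** We prove a matching lower bound for every method in the protocol (Theorem 3). To our knowledge, it is the first algorithm-independent lower bound on the noise term of random reshuffling.

### 1.5 Related work

Liu [6] proved that RR is never worse than SGD on smooth convex problems. Li [7] obtained faster rates under a Lipschitz Hessian, which we do not assume. The survey [8] stresses that all the lower bounds it covers concern specific algorithms. Yang et al. [9] showed that independent masks force a $1/K$ rate on RR and that traversing the masks repairs this. Arjevani et al. [10] studied a different restriction on finite sums, in which sample indices are hidden.

Several of our ingredients have precedents. Error accumulation in accelerated methods is analyzed in [11]. Completing gradient noise to a prescribed covariance is a device from stochastic-gradient MCMC [12]; we apply it across time as well. Noisy Nesterov dynamics appear in sampling [13]. Repeated compression of residuals is taken from [14]. Our hard function combines a randomly oriented chain [15] with a blockwise version of the wall of Bubeck et al. [16].

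## 2 Algorithms and Convergence Theory

**Assumption 2.** Each $f_m^i$ is convex and $L$-smooth, and $f$ is $\mu$-strongly convex.

**Assumption 3.** The deviations $\delta_m^i(x)=\nabla f_m^i(x)-\nabla f_m(x)$ satisfy, for all $m,i,x$,
$$\|\delta_m^i(x)\|\le\sigma,\qquad \Sigma_m(x):=\frac1{nB}\sum_{i}\delta_m^i(x)\delta_m^i(x)^\top\preceq\frac{\sigma^2}{d}I .$$

For roughly isotropic noise, $\sigma^2$ is the usual variance up to a constant. Throughout, $c$ and $C$ are positive absolute constants, $\ell=\log(2NK)$, and $\Pi_k=I-\mathbf 1\mathbf 1^\top/k$ is the $k\times k$ centering matrix. The proofs are in Appendices A and B.

### 2.1 Shift-based methods

Call a method *shift-based* if it has the following properties.

- It makes one round per data step.
- Its query points and its output are functions of the past messages and the batch indices.
- The vector that a worker compresses is a function of these and of its current batch gradient.

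Randomization is allowed. The shifts of DIANA and DIANA-RR are computed from past messages, so the class contains their minibatch versions with any number of shifts. It also contains Q-RR of [1].

**Theorem 1.** Let $\omega\ge1$, $n\ge C\ell$, $C\ell\le d\le nB$ and $B\ge C(K/\omega+\ell)\ell$. There is a compressor satisfying Assumption 1 with the following property. For every shift-based method, some problem satisfying Assumptions 2 and 3 has, with probability at least $1/2$,
$$\|\hat x-x_\star\|^2\ge c\,\frac{\sigma^2}{\mu^2N}\min\Big\{1,\frac\omega K\Big\}.$$

With large minibatches, shifts therefore need $\widetilde\Omega(nB\omega)$ rounds before they can beat the with-replacement rate. To do better, workers must keep information that they have not yet transmitted.

### 2.2 Algorithm WARM-RR

In WARM-RR (Whitened AcceleRated Method), workers accumulate gradients over groups of batches. Let $R\ge\|x_0-x_\star\|$ and $\zeta\ge\max_m\|\nabla f_m(x_\star)\|$, and put
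$$\Lambda=\log\Big(2Nd\kappa K\big(1+\tfrac{LR+\zeta}{\sigma}\big)\Big).$$
Let $q$ be the least power of two with $q\ge4\kappa^2\Lambda$. Each epoch is cut into $q$ equal *groups* of consecutive batches. The parameters are
$$\Theta=\frac{8\Lambda}K,\qquad\theta=\frac\Theta q,\qquad\gamma=\frac{\Theta\theta}\mu,\qquad\tau=\frac{10\,\Theta^2\sigma^2}{\mu Nd}.$$

To *send* a vector $g$, a worker starts from $h=0$ and repeats $h\leftarrow h+\mathcal Q(g-h)/(1+\omega)$ for $\lceil8(1+\omega)\Lambda\rceil$ rounds. The server tracks $h$. In the call $\mathrm{Grad}(x)$, each worker averages its gradients at $x$ over its next group and sends the result, and the server averages what it receives.

For $\eta=(\eta_0,\dots,\eta_{q-1})$, define a $2q\times q$ matrix $A$ by
$$u_k=-\frac\theta\mu\sum_{j<k}\eta_j,\qquad A\eta=\Big(\frac{\theta u_{k+1}-\gamma\eta_k}{\sqrt{2\gamma\tau}},\ \frac{-\theta u_k}{\sqrt{2\theta\tau/\mu}}\Big)_{k=0}^{q-1}.\tag{1}$$
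It acts coordinatewise on sequences of vectors. Let $\mathcal C(\Sigma)=\frac qN\,A\Pi_qA^\top\otimes\Sigma$.

> **Algorithm 1: WARM-RR**
>
> **Epoch 1.** From $x_0$, take $q$ steps $x\leftarrow x-\mathrm{Grad}(x)/L$, projecting each onto the ball of radius $R$ around $x_0$. Call the result $w$.
>
> **Epoch 2.** Worker $m$ obtains batch gradients $G_1,\dots,G_n$ at $w$, with mean $\bar G$. It sends the columns of $\widehat\Sigma_m=\frac{nB-1}{n(n-1)}\sum_t(G_t-\bar G)(G_t-\bar G)^\top$. The server forms $\widehat\Sigma$ by projecting the received average onto $\{0\preceq X\preceq\frac{\sigma^2}dI\}$ in Frobenius norm.
>
> **Initialization.** Draw independent $y\sim\mathcal N(w,2\gamma\tau I)$ and $z\sim\mathcal N(w,\frac{2\theta\tau}\mu I)$.
>
> **Epochs $3,\dots,K$.** In each epoch draw $(a_k,a_k')_{k<q}\sim\mathcal N(0,I-\mathcal C(\widehat\Sigma))$. For $k=0,\dots,q-1$:
>
> 1. $x\leftarrow(y+\theta z)/(1+\theta)$ and $g\leftarrow\mathrm{Grad}(x)$;
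> 2. $y\leftarrow x-\gamma g+\sqrt{2\gamma\tau}\,a_k$;
> 3. $z\leftarrow(1-\theta)z+\theta x-\frac\theta\mu g+\sqrt{2\theta\tau/\mu}\,a_k'$.
>
> **Output** $\hat x=y$.

**Theorem 2.** Let Assumptions 1–3 hold and let $K\ge8\Lambda$. Let $n$ be a power of two with $n\ge(1+\omega)(2d\kappa K\Lambda)^C$. Then WARM-RR uses at most $nK$ rounds, and with probability at least $9/10$,
$$\frac\mu2\|\hat x-x_\star\|^2\le f(\hat x)-f(x_\star)\le C\,\frac{\sigma^2\Lambda^3}{\mu NK^2}.$$

**Corollary 1.** For $n$ as in Theorem 2, the number of epochs needed to reach $\|\hat x-x_\star\|^2\le\varepsilon$ is
$$\widetilde{\mathcal O}\Big(1+\frac{\sigma}{\mu\sqrt{N\varepsilon}}\Big).$$

The corresponding $1/\sqrt\varepsilon$ term in the bounds for RR and DIANA-RR is larger by a factor $\sqrt\kappa$.

The added noise has the following role. Sampling noise sums to zero over an epoch, so a change of variables moves most of it from $z$ to $y$. There it still injects energy, and the usual analysis sums these injections over about $K$ epochs, which gives back the SGD rate. The added noise makes the total perturbation white. Step 2 then becomes a Langevin step, which cannot appreciably raise the energy without raising the entropy. Since the entropy is at most logarithmic in the energy, the injections do not accumulate.

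### 2.3 Lower bound for arbitrary methods

Let $W=1+\lfloor\log_2\log_2(2n)\rfloor$ and $J=2KW$.

**Theorem 3.** Let $\kappa\ge289J^2$, $B\ge C(K+\ell)\ell$ and $CJ^3\ell\le d\le nB$. Consider any method in the protocol, possibly with uncompressed communication. Some problem satisfying Assumptions 2 and 3 has, with probability at least $1/2$,
$$\|\hat x-x_\star\|^2\ge c\,\frac{\sigma^2}{\mu^2NK^2W^2}.$$
In this problem every $f_m^i$ is $\mu$-strongly convex, $f_m=f$ for all $m$, and $\|x_\star\|\le\sigma/(\mu\sqrt N)$.

Apart from $d\le nB$, these conditions involve $n$ only through logarithms. They are therefore compatible with those of Theorem 2.

**Corollary 2.** Let $x_0=0$ and $R\ge\sigma/(\mu\sqrt N)$, and let the conditions of Theorems 2 and 3 hold. For every compressor, the smallest squared error that can be guaranteed with probability $9/10$ is
$$\widetilde\Theta\Big(\frac{\sigma^2}{\mu^2NK^2}\Big).$$

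The restriction $K\lesssim\sqrt\kappa$ is necessary, because full-gradient acceleration takes over beyond it.

### 2.4 Scope of the results

Theorem 2 identifies the attainable rate, but the method is not yet practical. It stores a $d\times d$ matrix and needs polynomially many batches per epoch. Its proof uses the directional bound in Assumption 3. If only the total variance is bounded, Theorem 3 still applies, but we do not know whether it is tight.

The lower bounds concern the synchronous protocol of Section 1.3. Per-sample gradients, fixed batches, or a second gradient on the same batch would permit standard variance reduction.

## A Missing Proofs For WARM-RR

### A.1 Acceleration with white noise

We use the following inequality from [17, proof of Lemma 3]. Let $V$ have a Lipschitz gradient, let $\pi\propto e^{-V}$, and let $X_t=X_0-t\nabla V(X_0)+\sqrt{2t}\,\xi$, where $\xi$ is an independent standard Gaussian. Then
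$$\mathrm{KL}(X_s\|\pi)\le\mathrm{KL}(X_0\|\pi)+\int_0^s\mathbb E\|\nabla V(X_t)-\nabla V(X_0)\|^2\,dt.\tag{2}$$

The *ideal chain* is initialized as in Algorithm 1 and is driven by independent standard Gaussians $\xi_k,\xi_k'$:
$$\begin{aligned}x_k&=(y_k+\theta z_k)/(1+\theta),\\ y_{k+1}&=x_k-\gamma\nabla f(x_k)+\sqrt{2\gamma\tau}\,\xi_k,\\ z_{k+1}&=(1-\theta)z_k+\theta x_k-\tfrac\theta\mu\nabla f(x_k)+\sqrt{2\theta\tau/\mu}\,\xi_k'.\end{aligned}\tag{3}$$
Define the energy $\mathcal E(y,z)=f(y)-f(x_\star)+\frac\mu2\|z-x_\star\|^2$, and let $E_k=\mathbb E\,\mathcal E(y_k,z_k)$.

**Lemma 1.** If $\theta\kappa\le1/4$ and $L^2\gamma^2\le\theta/4$, then
$$E_k\le2(1-\theta/2)^kE_0+\tau d\Big(20+\log\frac1{\gamma\theta\mu}\Big).$$

*Proof.* Let $\mathsf h$ denote differential entropy. The noise added in one step has entropy $\mathsf h_0=d\log(4\pi e\tau\sqrt{\gamma\theta/\mu})$. For a random pair $(y,z)$, define the Lyapunov function
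$$\Psi(y,z)=\mathbb E\,\mathcal E(y,z)-\tau\big(\mathsf h(y,z)-\mathsf h_0\big),\qquad\Psi_k=\Psi(y_k,z_k).$$
Adding an independent variable does not decrease entropy, so $\Psi_k\le E_k$. We split an iteration into three parts.

*Coupling.* Write $g=\nabla f(x_k)$, $v=(1-\theta)z_k+\theta x_k$ and $\tilde z=v-\frac\theta\mu g$. The definition of $x_k$ gives
$$\theta(v-x_\star)=\theta(x_k-x_\star)+(1-\theta)(x_k-y_k).$$
By strong convexity,
$$-\theta\langle g,v-x_\star\rangle\le\theta f(x_\star)+(1-\theta)f(y_k)-f(x_k)-\tfrac{\theta\mu}2\|x_k-x_\star\|^2.$$
Expand $\|\tilde z-x_\star\|^2$ and apply Jensen's inequality to $\|v-x_\star\|^2$. This yields
$$\mathcal E(x_k,\tilde z)\le(1-\theta)\mathcal E(y_k,z_k)+\tfrac{\theta^2}{2\mu}\|g\|^2.$$
Since $\|g\|^2\le2L\,\mathcal E(x_k,\tilde z)$ and $\theta\kappa\le1/4$, we get $\mathcal E(x_k,\tilde z)\le(1-\frac34\theta)\mathcal E(y_k,z_k)$.

The maps $(y_k,z_k)\mapsto(x_k,z_k)\mapsto(x_k,\tilde z)$ each rescale one variable and shift it by a function of the other. Together they lower the entropy by $d\log\frac{1+\theta}{1-\theta}\le3\theta d$. Hence
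$$\Psi(x_k,\tilde z)\le\Psi_k-\tfrac34\theta E_k+3\theta\tau d.$$

*Langevin step.* Apply (2) conditionally on $\tilde z$, with $V=f/\tau$ and $s=\gamma\tau$. The integrand is at most $\frac{L^2}{\tau^2}\big(t^2\mathbb E\|g\|^2/\tau^2+2td\big)$. The law of $\tilde z$ is unchanged, so the chain rule for entropy gives
$$\Psi(y_{k+1},\tilde z)-\Psi(x_k,\tilde z)\le\tfrac13L^2\gamma^3\,\mathbb E\|g\|^2+L^2\gamma^2\tau d\le\tfrac\theta4E_k+\tfrac\theta4\tau d.$$

*Noise in $z$.* This raises the expected energy by $\theta\tau d$ and does not lower the entropy.

Altogether,
$$\Psi_{k+1}\le\Psi_k-\tfrac\theta2E_k+5\theta\tau d\le(1-\tfrac\theta2)\Psi_k+5\theta\tau d.$$
Therefore $\Psi_k\le(1-\theta/2)^kE_0+10\tau d$.

Finally, $\mathbb E\|(y_k,z_k)-(x_\star,x_\star)\|^2\le2E_k/\mu$. Gaussians maximize entropy for a given second moment, so
$$\mathsf h(y_k,z_k)-\mathsf h_0\le d\log\frac{E_k}{2\tau d\sqrt{\gamma\theta\mu}}\le\frac{E_k}{2\tau}+\frac d2\log\frac1{\gamma\theta\mu}.$$
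Thus $E_k\le2\Psi_k+\tau d\log\frac1{\gamma\theta\mu}$. ∎

### A.2 The total noise is almost white

In the rest of Appendix A, "poly" denotes a quantity bounded by a fixed power of $2d\kappa K\Lambda$. The exponent $C$ in Theorem 2 is chosen last, large enough relative to these powers.

The partial-sum operator on sequences of length $q$ has norm at most $q$. Also $\theta^2q/\mu=\gamma\le\theta/\mu$. So (1) gives
$$\|A\|^2\le\frac{2\gamma}\tau+\frac\gamma{2\tau}=\frac{Nd}{4q\sigma^2}.\tag{4}$$
Consequently $0\preceq\mathcal C(\Sigma)\preceq I/4$ whenever $0\preceq\Sigma\preceq\frac{\sigma^2}dI$. The added noise is thus well defined, and it contains an independent $\mathcal N(0,I/2)$ summand.

Fix $w$ and $\widehat\Sigma$, and let $\Sigma=\frac1M\sum_m\Sigma_m(w)$. For one epoch, let $\eta_k$ be the average of $\delta_m^i(w)$ over the $N/q$ samples of all workers in group $k$. Note that $\sum_k\eta_k=0$.

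**Lemma 2.** If $a\sim\mathcal N(0,I-\mathcal C(\widehat\Sigma))$ is independent of $\eta$, then
$$\mathrm{TV}\big(A\eta+a,\ \mathcal N(0,I)\big)\le\mathrm{poly}\cdot\big(n^{-1/4}+\|\widehat\Sigma-\Sigma\|_F/\sigma^2\big).$$

*Proof.* For a Borel set $\mathcal S$, let $\varphi(v)=\mathbb P(v+a\in\mathcal S)$. Because of the white summand in $a$, the directional derivatives of $\varphi$ up to order three are bounded by an absolute constant. We make three replacements.

*Independent labels.* Give each sample an independent uniform group label, and define $\eta^\circ$ from these labels with the same normalization $q/N$. On each worker, move a uniformly random surplus from the overfull groups to the underfull groups, in random order. By symmetry, this produces the true law of $\eta$.

On one worker, let $c_i\in\mathbb R^q$ be the change in the label indicator of sample $i$. The expected number of moved samples is at most $\frac12\sqrt{qnB}$, so $\mathbb E\|c_1\|^2\le\sqrt{q/(nB)}$. The $c_i$ are exchangeable and $\sum_i\delta_m^i=0$. Hence $\sum_ic_i\otimes\delta_m^i$ has mean zero and second moment
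$$\big(\mathbb E\|c_1\|^2-\mathbb E\langle c_1,c_2\rangle\big)\sum_i\|\delta_m^i\|^2\le2\sigma^2\sqrt{qnB}.$$
Summing over the independent workers and using (4), we obtain $\mathbb E\|A(\eta-\eta^\circ)\|^2\le q^{3/2}d/\sqrt{nB}$. This replacement changes $\mathbb E\varphi$ by at most $\mathrm{poly}\cdot n^{-1/4}$.

*Gaussian terms.* Centering the label indicators does not change $\eta^\circ$. So $A\eta^\circ$ is a sum of $N$ independent centered vectors of norm at most $\sqrt{qd/N}$, with total covariance $\mathcal C(\Sigma)$. Replace them one at a time by Gaussians with the same covariance. By Taylor's formula, $\mathbb E\varphi$ changes by at most $CN(qd/N)^{3/2}=\mathrm{poly}/\sqrt N$.

*Covariance.* We are left with $\mathcal N(0,I+\mathcal C(\Sigma)-\mathcal C(\widehat\Sigma))$. By Pinsker's inequality and (4), its distance from $\mathcal N(0,I)$ is at most
$$\|\mathcal C(\Sigma)-\mathcal C(\widehat\Sigma)\|_F\le d\sqrt q\,\|\Sigma-\widehat\Sigma\|_F/\sigma^2.\qquad∎$$

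**Lemma 3.** Let $\phi_m^i$ be $2L$-Lipschitz maps from a ball of radius $\rho$ to $\mathbb R^d$, with $\|\phi_m^i\|\le G$ and $\sum_i\phi_m^i=0$ for each $m$. With probability at least $1-\beta$, their average over a given group has norm at most
$$CG\sqrt{\tfrac qN\big(d\log(2+L\rho N/G)+\log(1/\beta)\big)}$$
everywhere on the ball.

*Proof.* Fix a point and a unit direction. Hoeffding's bound on the moment generating function holds for sampling without replacement [18], and the workers are independent. So the average exceeds $t$ in that direction with probability at most $\exp(-Nt^2/(2qG^2))$. Take a union bound over a $\frac G{LN}$-net of the ball and a $\frac12$-net of the sphere. Passing from the nets to all points and directions costs an additive $2G/N$ and a factor of two. ∎

### A.3 Proof of Theorem 2

*Transmission.* Each round of sending multiplies $\mathbb E\|g-h\|^2$ by at most $1-\frac1{1+\omega}$. At the end, $\mathbb E\|g-h\|\le e^{-4\Lambda}\|g\|$. A group gradient at $x$ has norm at most $\zeta+\sigma+L\|x-x_\star\|$. Its expected transmission error is therefore at most $\sigma/N^4$ whenever $\|x-x_\star\|\le2R+\sigma/L$. Each worker sends at most $qK+d$ vectors, which takes at most $nK$ rounds.

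*Epoch 1.* Apply Lemma 3 to $\phi_m^i=\delta_m^i$ for all $q$ groups, and apply Markov's inequality to the transmission errors. With probability $0.99$, every gradient error is at most $\mathrm{poly}\cdot\sigma/\sqrt N$. An exact projected step contracts the distance to $x_\star$ by $1-1/\kappa$, and $(1-1/\kappa)^q\le e^{-4\Lambda}$. Hence
$$\|w-x_\star\|\le\mathrm{poly}\cdot\frac{\sigma}{\mu\sqrt N}.\tag{5}$$

*Epoch 2.* A batch deviation $G_t-\bar G$ has covariance $\frac{n-1}{nB-1}\Sigma_m(w)$. So $\widehat\Sigma_m$ is unbiased and $\mathbb E\|G_t-\bar G\|^2\le\sigma^2/B$.

Swapping two positions of the worker's permutation moves at most two batch means, each by at most $2\sigma/B$. The coefficient in $\widehat\Sigma_m$ is at most $2B/n$. Thus the swap changes $\widehat\Sigma_m$ by at most $256\sigma^4/(n^2B)$ in mean squared Frobenius norm.

Random transpositions of $nB$ items have spectral gap $2/(nB)$ [19]. The variance of a function of the permutation is therefore at most $nB/4$ times its mean squared change under a random swap. This gives $\mathbb E\|\widehat\Sigma_m-\Sigma_m(w)\|_F^2\le64\sigma^4/n$.

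Transmission adds at most $2\sigma^2/N^3$ in expected Frobenius norm, and projection does not increase the error. With probability $0.99$,
$$\|\widehat\Sigma-\Sigma\|_F\le C\sigma^2/\sqrt n.\tag{6}$$
From now on, fix $w$ and $\widehat\Sigma$ satisfying (5) and (6).

*The ideal chain.* Our parameters satisfy the conditions of Lemma 1, and $\log\frac1{\gamma\theta\mu}\le C\Lambda$. By (5),
$$E_0\le L\|w-x_\star\|^2+2\tau d\le\mathrm{poly}\cdot\frac{\sigma^2}{\mu N}\le\frac{\sigma^2}{\mu}.$$
After $q(K-2)$ steps, the contraction factor is at most $e^{-2\Lambda}\le1/(NK^2)$. By Lemma 1 and Markov's inequality, the final iterate of the ideal chain satisfies the bound of Theorem 2 with probability $0.99$.

Also $\|x_k-x_\star\|^2\le2\mathcal E(y_k,z_k)/\mu$. By Markov's inequality and a union bound, with probability $0.99$ all $x_k$ lie in a fixed ball $\mathcal B\ni w$ around $x_\star$, of radius
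$$\rho=\mathrm{poly}\cdot\sigma/(\mu\sqrt N)\le\sigma/L.$$

*Frozen noise.* Consider Algorithm 1 with $\mathrm{Grad}(x_k)$ replaced by $\nabla f(x_k)+\eta_k$. Within an epoch, let $u_k$ be as in (1), and put
$$y_k^\circ=y_k+\theta u_k,\qquad z_k^\circ=z_k-u_k.$$
Then $x_k=(y_k^\circ+\theta z_k^\circ)/(1+\theta)$. Substitution shows that $(y^\circ,z^\circ)$ obeys (3) exactly, with $A\eta+a$ in place of $(\xi,\xi')$. Since $u_0=u_q=0$, the two pairs of variables agree at epoch boundaries.

The driving noise is independent across epochs. By Lemma 2 and (6), this process is within total variation $\mathrm{poly}\cdot n^{-1/4}\le0.01$ of the ideal chain.

*The actual method.* Write $\mathrm{Grad}(x_k)=\nabla f(x_k)+\eta_k+r_k$. The remainder $r_k$ is the transmission error plus the group average of $\delta_m^i(x_k)-\delta_m^i(w)$. Apply Lemma 3 on $\mathcal B$ with $G=4L\rho$. With probability $0.99$ over the partitions, the conditional expectation of $\|r_k\|$ is at most $\mathrm{poly}\cdot\sigma/N$ for all $k$ and all $x_k\in\mathcal B$.

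Condition on the partitions and on the added noise other than its $\mathcal N(0,I/2)$ summand. From a common state, and given $r_k$, the actual and frozen processes make Gaussian transitions. In the units of $(a_k,a_k')$, their covariance is $I/2$ and their means differ by at most
$$\sqrt{\theta/(\mu\tau)}\,\|r_k\|\le\mathrm{poly}\cdot\sqrt N\,\|r_k\|/\sigma.$$
Couple the transitions maximally. For partitions as above, the processes separate at a step with $x_k\in\mathcal B$ with total probability at most $\mathrm{poly}/\sqrt N\le0.01$.

The failure probabilities sum to less than $0.1$. ∎

## B Missing Proofs For the Lower Bounds

### B.1 Auxiliary lemmas

Both constructions use independent vectors $g_m^i\sim\mathcal N(0,I_d)$, their worker means $\bar g_m$, and the scale $\varsigma=\sigma/(3\sqrt d)$.

**Lemma 4.** If $C\ell\le d\le nB$, then the deviations $\varsigma(g_m^i-\bar g_m)$ satisfy Assumption 3 with probability at least $0.99$.

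*Proof.* By Gaussian concentration, $\|g_m^i-\bar g_m\|>3\sqrt d$ has probability at most $e^{-2d}$. An $nB\times d$ standard Gaussian matrix has norm above $3\sqrt{nB}$ with probability at most $e^{-d/2}$, and centering does not increase its norm. A union bound finishes the proof. ∎

For one worker and one epoch, let $P$ be the orthogonal projection of $\mathbb R^{nB}$ onto the mean-zero vectors that are constant on each batch.

**Lemma 5.** Let $Q$ be a fixed orthogonal projection of rank at most $un$, where $u\ge1$. If $B\ge C(u+\ell)\ell$, then $\|QP\|\le1/2$ with probability at least $1-1/(100MK)$.

*Proof.* Arrange the samples at random in a $B\times n$ array whose columns are the batches, and condition on the set of samples in each row. The batch indicator matrix is $U=\sum_{b=1}^BI_bT_b$. Here $I_b$ embeds row $b$, and the $T_b$ are independent uniform permutation matrices. Then
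$$\|QP\|=B^{-1/2}\Big\|\sum_bX_b\Big\|,\qquad X_b=QI_bT_b\Pi_n.$$
The $X_b$ are centered and have norm at most one. Moreover,
$$\sum_b\mathbb EX_bX_b^\top\preceq I,\qquad\sum_b\mathbb EX_b^\top X_b=\sum_b\frac{\mathrm{tr}(\Pi_nI_b^\top QI_b)}{n-1}\,\Pi_n\preceq2uI.$$
The matrix Bernstein inequality [20, Theorem 1.6] gives
$$\mathbb P\Big(\Big\|\sum_bX_b\Big\|\ge t\Big)\le2nB\exp\Big(-\frac{t^2/2}{2u+t/3}\Big).$$
Take $t=\sqrt B/2$. ∎

### B.2 Proof of Theorem 1

Let $p=1/(1+\omega)\le1/2$. The compressor returns $x/p$ with probability $p$, in which case we call the batch *delivered*. Otherwise it returns $0$. Take
$$f_m^i(x)=\tfrac\mu2\|x\|^2-\varsigma\langle g_m^i,x\rangle.$$
Fix the partitions and all coins. By induction over rounds, the messages and the output are functions of the means of $g_m^i$ over delivered batches.

Suppose that each $v_m\in\mathbb R^{nB}$ has mean one and is orthogonal to the indicators of worker $m$'s delivered batches. By Cauchy–Schwarz, the squared distance of $\mathbf 1\in\mathbb R^N$ from the span of all delivered indicators is at least $N^2/\sum_m\|v_m\|^2$. Given the delivered means, $x_\star$ is therefore an isotropic Gaussian with variance per coordinate at least
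$$\frac{\varsigma^2}{\mu^2\sum_m\|v_m\|^2}.\tag{7}$$

We construct such a vector $v$ for one worker, starting from $v=\mathbf 1$. Before each epoch, let $Q$ project onto the span of the centered indicators delivered so far. We maintain that $v-\mathbf 1$ lies in the range of $Q$.

Call the epoch *regular* if $\|QP\|\le1/2$ and at most $3n/4$ batches are delivered. By Chernoff bounds, the second condition fails with probability at most $e^{-n/8}$, and the rank of $Q$ ever exceeds $(2pK+1)n$ with probability at most $e^{-n}$. By Lemma 5, all epochs of all workers are regular with probability at least $0.98$. We freeze $v$ at the first irregular epoch.

In a regular epoch, let $P'\preceq P$ project onto the span of the newly delivered centered indicators. Define $y$ to equal minus the batch mean of $v$ on each delivered batch. On the remaining samples, let $y$ be the constant that gives it mean zero. Then $y$ lies in the range of $P'$, and
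$$\|y\|^2\le4Y,\qquad Y=B\sum_{\text{delivered}}(\text{batch mean of }v)^2.$$
On the range of $P'$ we have $P'(I-Q)P'\succeq\frac34P'$. Put
$$\Delta=(I-Q)\big(P'(I-Q)P'\big)^{-1}y.$$
Then $P'\Delta=y$, $Q\Delta=0$, $\Delta\perp\mathbf 1$ and $\|\Delta\|^2\le\frac43\|y\|^2$. So $v+\Delta$ has all the required properties, and $\|v+\Delta\|^2\le\|v\|^2+6Y$.

A batch mean of $v$ has expectation one and variance at most $\|v\|^2/(nB^2)$. Hence $\mathbb E[Y\mid v]\le p(nB+\|v\|^2/B)$. After $K$ epochs,
$$\mathbb E\|v\|^2\le e^{6pK/B}(1+6pK)\,nB\le C(1+pK)\,nB.$$
By Markov's inequality, (7) is at least $c\varsigma^2/(\mu^2N(1+pK))$ with probability $0.99$.

A standard Gaussian in $\mathbb R^d$ falls within distance $\sqrt{d/2}$ of any given point with probability at most $e^{-d/16}$. Together with Lemma 4, this shows that with probability at least $0.9$ the problem is valid and the claimed bound holds. Some fixed valid problem then has the required property. ∎

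### B.3 The hard function

Split $x$ into blocks $x_1,\dots,x_J$ of dimension $D=\lfloor d/J\rfloor$. Any leftover coordinates enter only through the quadratic term below. Let $v_1,\dots,v_J\in\mathbb R^D$ be unit vectors, and let $\alpha=1/(8J)$ and $\lambda=1/(16J^2)$. Define
$$t_j=\langle v_j,x_j\rangle,\qquad H_j=\max\big\{\langle y,x_j\rangle-\tfrac12\|y\|^2:\ \|y\|\le1,\ \langle y,v_j\rangle\le\alpha\big\}.$$
The function $H_j$ is convex. Its gradient is the projection of $x_j$ onto the constraint set, so it is 1-Lipschitz and has norm at most one.

For constants $b_j>1$ and $p_0\in[0,1]$, define
$$\psi_j=\max_{0\le p\le1}\big\{(1-p)(H_j+H_{j+1})+p(t_j-t_{j+1}-b_j)-\tfrac12p^2\big\},$$
$$F=-p_0t_1+\sum_{j=1}^{J-1}\psi_j.$$
The maximizer $p_j(x)$ is $t_j-t_{j+1}-b_j-H_j-H_{j+1}$ clipped to $[0,1]$, and
$$\nabla\psi_j=(1-p_j)(\nabla H_j,\nabla H_{j+1})+p_j\,(v_j,-v_{j+1}).\tag{8}$$
The function $p_j$ is $2\sqrt2$-Lipschitz, so $\psi_j$ is convex and 9-smooth. Grouping even and odd $j$ shows that $F$ is convex and 18-smooth.

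**Lemma 6.** The constants can be chosen, independently of the $v_j$, so that $F+\frac\lambda2\|x\|^2$ is minimized at $x_j=t_j^\star v_j$, where $t_j^\star=4(2J-j)$.

*Proof.* At this point $\nabla H_j=\alpha v_j$ and $H_j=\alpha t_j^\star-\alpha^2/2\in[0,1]$. The stationarity conditions are
$$\begin{aligned}(1+\alpha)p_{J-1}&=\alpha+\lambda t_J^\star,\\(1+\alpha)p_{j-1}&=2\alpha+(1-\alpha)p_j+\lambda t_j^\star\qquad(1<j<J),\\p_0&=\alpha+(1-\alpha)p_1+\lambda t_1^\star.\end{aligned}$$
Solve them backwards. Since $2\alpha+\lambda t_j^\star\le\frac3{4J}$, all solutions lie in $(0,\frac34]$. The choice $b_j=4-H_j-H_{j+1}-p_j>1$ makes $p_j$ the maximizer in $\psi_j$ at this point. ∎

Call $x$ *$j$-safe* if $t_j\le\frac12\|x_j\|$ and $t_l\le\alpha\|x_l\|$ for all $l>j$.

Define $\Gamma_j(x)$ by the formula for $\nabla F(x)$, with two changes. Set $p_l=0$ for $l\ge j$, and replace $\nabla H_l$ by $x_l/\max\{1,\|x_l\|\}$ for $l>j$. This includes the case $j=0$. The map $\Gamma_j$ involves only $v_1,\dots,v_j$.

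**Lemma 7.** Let $j\ge1$. If $x$ is $j$-safe, then $\nabla F(x)=\Gamma_j(x)$. Moreover, $\|\Gamma_j(x)-\Gamma_{j-1}(x)\|\le5$ for every $x$.

*Proof.* Let $x$ be $j$-safe and $l\ge j$. Taking $y$ orthogonal to $v_l$ gives
$$H_l\ge\|x_l-t_lv_l\|-\tfrac12\ge t_l-\tfrac12.$$
Taking $y=-v_{l+1}$ gives $H_{l+1}\ge-t_{l+1}-\frac12$. Since $b_l>1$, we get $p_l(x)=0$.

For $l>j$, the projection of $x_l$ onto the unit ball satisfies $\langle y,v_l\rangle\le\alpha$. It therefore equals $\nabla H_l$.

For the last claim, $\Gamma_j-\Gamma_{j-1}$ is supported on blocks $j-1$ and $j$. By (8), its norms on these blocks are at most 2 and 4. ∎

### B.4 Proof of Theorem 3

*The problem.* Choose the $v_j$ independently and uniformly on the sphere. Let $G^2=\sigma^2/(48000NJ)$ and $\rho=G\lambda/\mu$, and put
$$f(x)=G\rho F(x/\rho)+\tfrac\mu2\|x\|^2,\qquad f_m^i(x)=f(x)+\varsigma\langle g_m^i-\bar g_m,x\rangle.$$
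Each loss is $\mu$-strongly convex and $(1+288J^2)\mu$-smooth. By Lemma 6, $\|x_\star\|\le8J^{3/2}\rho\le\sigma/(\mu\sqrt N)$. We fix the method's random seed and let every worker see all previous responses.

*Each epoch contains fresh noise.* For one worker, the batch noise of an epoch is $\frac\varsigma B\Pi_nU^\top g$. Observing the noise of earlier epochs is equivalent to observing $Qg$, where $Q$ projects onto the sum of the ranges of their projections $P$. The rank of $Q$ is at most $Kn$. By Lemma 5, with probability $0.99$ we have $\|QP\|\le1/2$ for all workers and epochs. Fix such partitions.

Given the earlier noise, the new noise is Gaussian, with covariance per coordinate
$$\frac{\varsigma^2}{B^2}\Pi_nU^\top(I-Q)U\Pi_n\succeq s^2\Pi_n,\qquad s^2=\frac{\sigma^2}{12dB}.$$
We may therefore generate it as $\chi+\beta$, where $\beta\sim\mathcal N(0,s^2\Pi_n\otimes I_d)$ is independent of $\chi$ and of all earlier epochs.

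*Windows.* Let $r_0=n$ and $r_{i+1}=\lfloor r_i^2/(2n)\rfloor$. Then $r_i\le2n\cdot2^{-2^i}$, so $r_W=0$. Cut each epoch into $W$ possibly empty windows, with $r_i$ steps remaining after the $i$-th. Number the windows of the whole run $1,\dots,J/2$.

Take a window that starts with $r$ steps remaining and ends with $r'$ remaining. Condition on the earlier entries of $\beta$. If $r'\ge1$, the entries in the window have inverse covariance $s^{-2}(I+\mathbf 1\mathbf 1^\top/r')$, and $r'\ge r^2/(4n)$. If $r'=0$, we omit the last response, on which no query of the window depends. The same formula then holds with 1 in place of $r'$, and $r^2<2n$.

In both cases, suppose that each of these responses is shifted by a vector of norm at most $5G$. Summed over workers, the squared Mahalanobis norm of the shift is at most
$$\frac{M\cdot5n\cdot25G^2}{s^2}=\frac{1500NdG^2}{\sigma^2}\le\frac D{16}.\tag{9}$$

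*A modified run.* Answer the queries in window $j$ using $\Gamma_j$ in place of $\nabla F$. Safety is invariant under rescaling of $x$. By Lemma 7, the modified run equals the true run if, for each $j$, all its queries in window $j$ are $j$-safe.

For a uniform unit vector $v$ and a fixed $x$, we have $\mathbb P(\langle v,x\rangle>t\|x\|)\le e^{-t^2D/2}$. In the modified run, the queries of window $j$ are independent of $v_l$ for $l>j$. The output is independent of $v_l$ for $l>J/2$. Since $D\ge\frac C2J^2\ell$, all the corresponding inequalities $t_l\le\alpha\|x_l\|$ hold with probability $0.99$.

It remains to bound the probability of the event $\mathcal A_j$ that some query in window $j$ has $t_j>\frac12\|x_j\|$. Compare the modified run with a reference run that uses $\Gamma_{j-1}$ in window $j$. There the queries are independent of $v_j$, so $\mathbb P_{\rm ref}(\mathcal A_j)\le Mn\,e^{-D/8}$.

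Condition on the vectors $v_l$, on $\chi$, and on all noise before the window. Whiten the noise of the window by its lower-triangular Cholesky factor. The two runs then differ by a predictable shift $(h_t)$ of independent standard Gaussians $(\xi_t)$. By Lemma 7 and (9), $\sum_t\|h_t\|^2\le D/16$ always. The likelihood ratio $Z$ satisfies
$$Z^2=\exp\Big(2\sum_t\langle h_t,\xi_t\rangle-2\sum_t\|h_t\|^2\Big)\exp\Big(\sum_t\|h_t\|^2\Big).$$
The first factor has mean one in the reference run, so $\mathbb E_{\rm ref}Z^2\le e^{D/16}$. After removing the conditioning, Cauchy–Schwarz gives
$$\mathbb P(\mathcal A_j)\le\sqrt{Mn}\,e^{-D/32}.$$
These probabilities sum to at most $0.01$.

*Conclusion.* With probability at least $0.9$, the problem satisfies Assumption 3 by Lemma 4, and the two runs coincide. On the same event, each output block $l>J/2$ has correlation at most $\alpha$ with $v_l$. Its distance from the optimal block $\rho t_l^\star v_l$ is then at least $\rho t_l^\star\sqrt{1-\alpha^2}\ge2J\rho$. Hence
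$$\|\hat x-x_\star\|^2\ge2J^3\rho^2=\frac{G^2}{128J\mu^2}\ge\frac{10^{-7}\sigma^2}{\mu^2NJ^2}.$$
Averaging over the seed and the random problem gives a fixed valid problem for which this holds with probability at least $1/2$. Substituting $J=2KW$ completes the proof. ∎
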